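# The Price of Preferential Recovery of Sparse Covariance Matrices from Compressed Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse covariance matrix $\Sigma$ can be recovered from the covariance $A\Sigma A^T$ of $d\ll p$ linear measurements $y=Ax$. We ask how many more measurements are needed if the important part of $\Sigma$ must still be recovered when the rest fails to be sparse. We answer this for any number $m$ of priority classes, assuming that $A\Sigma A^T$ is known exactly, that the blocks of $\Sigma$ have given attainable sparsity budgets, and that sparse rows have $o(d/m^4)$ nonzero entries. To first order, the least $d$ over all sensing matrices is given by an explicit program with Hall-type constraints. Giving priority to the rows of the important variables costs at most a factor $\sqrt2$, and nothing if the array of budgets has nonnegative $2\times2$ minors. Giving priority to their principal submatrices costs up to a factor $\sqrt m$, and nothing if these minors are nonpositive. For recovery of each fixed $\Sigma$ with probability $1-\varepsilon$, we construct sparse sensing matrices whose size is within a factor $1+\varepsilon$ of optimal for small $\varepsilon$, up to an additive term. For fixed $m$ and $\varepsilon$, their decoder uses polynomially many exact arithmetic operations.

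## 1 Introduction

Let a random vector $x\in\mathbb R^p$ with covariance $\Sigma$ be observed through $d$ linear sensors,
$$y=Ax,\qquad \Sigma_Y=A\Sigma A^T. \tag{1}$$
Sethuraman, Zhang and Fekri (2022) proposed designing $A$ to favor part of $\Sigma$. They divide $x$ into a high-priority part $x_H$ and a low-priority part $x_L$. They then tune the degree distributions of $A$ by density evolution, and their simulations show improved estimates of $\Sigma_{HH}$.

Their proposal raises a question: **how many sensors does preferential treatment cost?** We study it in the form familiar from unequal error protection. One matrix $A$ should recover all of $\Sigma$ when all of it is sparse, and should recover the important part when only that part is sparse.

For sparse vectors this costs nothing. If class $i$ has $k_i$ nonzero entries among at least $2k_i$ coordinates, then $2\sum_i k_i$ measurements are needed in any case. Giving each class its own $2k_i$ Vandermonde measurements protects it completely.

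Covariances behave differently, because the information is carried by pairs of sensors. If two classes have separate sensors, every mixed pair is spent on their cross-covariance, even when that block is nearly empty. If they share sensors, a dense low-priority block contaminates the pairs that see it. We determine the best compromise.

### 1.1 Related Work

**Compressed Covariance Recovery.** Dasarathy et al. (2015) showed that $O(\sqrt{\Delta p}\log p)$ sparse random sensors recover a fixed matrix with at most $\Delta$ nonzero entries per row and column, with high probability. Their decoder is a linear program and is stable under perturbations. Pedarsani et al. (2015) used sparse-graph codes with individually designed quadratic measurements. Neither work has priority classes.

**Preferential Sensing.** Unequal error protection goes back to Masnick and Wolf (1967). Albanese et al. (1996) characterized the priority levels achievable under packet loss. Zhang et al. (2022) designed preferential sensing matrices for vectors, and Sethuraman et al. (2022) extended that design to covariances. The latter is the closest work to ours. It uses an approximate analysis of message passing and gives no lower bound over all sensing matrices.

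**Products of Generic Vectors.** Injectivity of (1) on a given support means linear independence of certain products of columns of $A$. For unrestricted generic columns, this is independence in the symmetric power matroid (Brakensiek et al., 2024). Jackson and Tanigawa (2025, Lemma 3.3) showed that a dimension count decides it for graphs of maximum degree two. Priorities confine the columns to nested subspaces, and the single count becomes a family of counts. Our proof estimates character sums through ranks of quadratic forms, a classical approach (Birch, 1962).

### 1.2 Contributions

Throughout, $\Sigma_Y$ is known exactly. The lower bounds assume that the sparsity budgets are attainable, as defined in Section 2.

1. We give a counting condition that every preferential sensing matrix must satisfy. The same condition, with no slack, is sufficient for generic block-triangular matrices with enough sensors at each level (Theorem 1). When $m^4\Delta=o(d)$, this determines the optimal number of sensors to first order (Theorem 2).
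2. For row priority and block priority, the design problem is a second-order cone program. In the same regime, their worst-case prices are $\sqrt2$ and $\sqrt m$. Each is free under a sign condition on the budgets, and the two conditions are opposite (Theorem 3).
3. For recovery of each fixed $\Sigma$, we give sparse matrices and a decoder that is polynomial in exact arithmetic for fixed $m$ and $\varepsilon$. They meet the corresponding lower bound up to a factor $1+\varepsilon$ and an additive $O_{m,\varepsilon}(\sqrt p+\Delta\log^2p)$ (Theorem 4).

**Organization.** Section 2 states the problem. Section 3 derives the design program, and Section 4 evaluates the price of priority. Section 5 treats efficient decoding, Section 6 gives a consequence for causal graphs, and Section 7 concludes. The four theorems are proved in the appendices.

## 2 Problem Description

The variables are divided into nonempty classes $C_1,\dots,C_m$, in decreasing order of importance. A matrix position $(u,v)\in C_i\times C_j$ has *type* $(i,j)$.

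A *region* is a subset of $[m]^2$ that is invariant under transposition. It is *lower* if it is closed under decreasing either coordinate, and *upper* if it is closed under increasing either coordinate. The matrix $X_{\mathcal R}$ keeps the entries of $X$ with types in $\mathcal R$ and is zero elsewhere. For an array $k$, a vector $a$ and any $\mathcal R\subseteq[m]^2$, write
$$k(\mathcal R)=\sum_{(i,j)\in\mathcal R}k_{ij},\qquad a^{\otimes}(\mathcal R)=\sum_{(i,j)\in\mathcal R}a_ia_j .$$

### 2.1 Preferential Recovery

Fix a row budget $1\le\Delta\le p$ and a symmetric array of integer block budgets $0\le k_{ij}\le p^2$, with $k_{ii}\ge|C_i|$. Let $\mathcal D$ be a lower region. A positive definite $\Sigma$ is *sparse on* $\mathcal D$ if:

- for each $(i,j)\in\mathcal D$, it has at most $k_{ij}$ nonzero entries of type $(i,j)$, diagonal included;
- every row of $\Sigma_{\mathcal D}$ has at most $\Delta$ nonzero entries.

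No sparsity is assumed outside $\mathcal D$.

**Definition.** The matrix $A$ *protects* $\mathcal D$ if, for all $\Sigma,\Sigma'$ that are sparse on $\mathcal D$,
$$A\Sigma A^T=A\Sigma'A^T\quad\Longrightarrow\quad\Sigma_{\mathcal D}=\Sigma'_{\mathcal D}.$$

A *priority scheme* $\mathcal P$ is a nonempty family of lower regions. Let $d^*(\mathcal P)$ be the least number of rows of a real matrix that protects every region in $\mathcal P$. There are three main examples.

- **Regular sensing** consists of the single region $[m]^2$.
- **Block priority** consists of the regions $\{\max(i,j)\le l\}$ for $l\in[m]$. The covariance matrix of the first $l$ classes must be recovered whenever it is sparse.
- **Row priority** consists of the regions $\{\min(i,j)\le l\}$ for $l\in[m]$. The full rows of the first $l$ classes must be recovered whenever they are sparse.

Compared with block priority, row priority recovers more at each level but also assumes more.

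The budgets are *attainable* if there are two symmetric sets of positions $S,S'$, intersecting exactly in the diagonal, such that each has exactly $k_{ij}$ positions of type $(i,j)$ and at most $\Delta$ positions per row. This excludes budgets that matrices cannot use up. It is needed only for lower bounds.

### 2.2 Staircase Matrices

A *staircase matrix of shape* $a=(a_1,\dots,a_m)$ has $a_i$ rows of *level* $i$, and those rows are supported on $C_1\cup\dots\cup C_i$. Levels assign types to the positions of $AXA^T$. An entry of type $(i,j)$ depends only on entries of $X$ with types $(i',j')$ where $i'\le i$ and $j'\le j$. Hence, for lower $\mathcal D$ and upper $\mathcal U$,
$$(AXA^T)_{\mathcal D}=(AX_{\mathcal D}A^T)_{\mathcal D},\qquad AX_{\mathcal U}A^T=(AX_{\mathcal U}A^T)_{\mathcal U}. \tag{2}$$
The symmetric $d\times d$ matrices supported on a region $\mathcal R$ form a space of dimension
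$$\operatorname{cap}_a(\mathcal R)=\tfrac12\Big(a^{\otimes}(\mathcal R)+\sum_{(i,i)\in\mathcal R}a_i\Big).$$

Every matrix $A$ can be reduced to this form. Let $V_i$ consist of the vectors in its row space that are supported on $C_1\cup\dots\cup C_i$, and let $V_0=0$. The *profile* of $A$ is the vector with entries $a_i=\dim V_i-\dim V_{i-1}$. A basis adapted to $V_1\subseteq\dots\subseteq V_m$ is a staircase matrix of shape $a$ with the same row space. It therefore gives the same kernel for $X\mapsto AXA^T$.

## 3 Design of the Sensing Matrix for Preferential Recovery

### 3.1 A Counting Criterion

When $\mathcal D$ is to be recovered, measurements outside $\mathcal D$ may be corrupted. By (2), unknowns in an upper region $\mathcal U$ reach only measurements in $\mathcal U$. This suggests the condition
$$k(\mathcal U\cap\mathcal D)\le\operatorname{cap}_a(\mathcal U\cap\mathcal D)\qquad\text{for every upper region }\mathcal U. \tag{3}$$

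**Theorem 1.** *Let $\mathcal D$ be a lower region.*

*(i) If the budgets are attainable and $A$ protects $\mathcal D$, then the profile of $A$ satisfies (3).*

*(ii) Let $a$ be a vector of positive integers with sum $d$. If $a$ satisfies (3) and $\min_i a_i^2\ge128m^2\Delta d$, then Lebesgue-almost every staircase matrix of shape $a$ protects $\mathcal D$.*

The proof of (i) uses matrices with at most $d^2$ nonzero off-diagonal entries outside $\mathcal D$. So (3) is already necessary for protection against that many arbitrarily placed entries.

### 3.2 The Design Program

Dropping integrality and the linear term in the capacity gives, after rescaling,
$$\begin{aligned}\Phi(\mathcal P)=\min_{a\in\mathbb R_{\ge0}^m}\quad&\sum_i a_i\\ \text{s.t.}\quad&k(\mathcal U\cap\mathcal D)\le a^{\otimes}(\mathcal U\cap\mathcal D)\quad\text{for all }\mathcal D\in\mathcal P\text{ and upper }\mathcal U.\end{aligned}\tag{4}$$

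**Theorem 2.** *Let the budgets be attainable, and put $d_0=\sqrt2\,\Phi(\mathcal P)$. If $d_0\ge289m^4\Delta$, then*
$$d_0-\frac m2\le d^*(\mathcal P)\le d_0+17m^2\sqrt{\Delta d_0}.$$
*If, in addition, some minimizer of (4) has $\sqrt2\,a_i\ge16m\sqrt{\Delta d_0}$ for all $i$, then $d^*(\mathcal P)\le d_0+m$.*

In particular, $d^*=(1+o(1))\sqrt2\,\Phi$ when $m^4\Delta=o(\Phi)$. For the three schemes above, this holds if $m$ is fixed, the total budget is of order $\Delta p$, and $\Delta=o(p)$.

## 4 The Cost of Row and Block Priority

### 4.1 Convex Form of the Constraints

For block priority, the constraints in (4) reduce to
$$a_j\Big(a_j+2\sum_{i\le l<j}a_l\Big)\ge k_{jj}+2\sum_{i\le l<j}k_{lj}\qquad(i\le j). \tag{5}$$
For row priority, they reduce to
$$a_i\Big(a_i+2\sum_{l>i}a_l\Big)\ge k_{ii}+2\sum_{l>i}k_{il}\quad(i\in[m]),\qquad a_i\sum_{l\ge j}a_l\ge\sum_{l\ge j}k_{il}\quad(i<j). \tag{6}$$
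Appendix D gives the reduction. Each constraint bounds a product of two nonnegative linear forms below by a constant. Both problems are therefore second-order cone programs with $O(m^2)$ constraints.

### 4.2 The Price of Priority

Let $s=\sum_{i,j}k_{ij}$ be the total budget. Regular sensing has $\Phi=\sqrt s$, attained at $a=(0,\dots,0,\sqrt s)$. We call $\Phi(\mathcal P)/\sqrt s$ the *price* of $\mathcal P$. For row and block priority, Theorem 2 shows that it is asymptotically the factor by which the number of sensors must grow, provided the budgets are attainable and $m^4\Delta=o(\sqrt s)$.

**Theorem 3.** *Let $m\ge2$.*

*(i) We have*
$$\sqrt s\le\Phi_{\rm row}\le\sqrt{2s},\qquad \sqrt s\le\Phi_{\rm block}\le\sqrt{ms}.$$
*The factors $\sqrt2$ and $\sqrt m$ cannot be improved.*

*(ii) If all $2\times2$ minors of $k$ are nonnegative, then $\Phi_{\rm row}=\sqrt s$ and $\Phi_{\rm block}=\sum_i\sqrt{k_{ii}}$.*

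*(iii) If all $2\times2$ minors of $k$ are nonpositive, then $\Phi_{\rm block}=\sqrt s$.*

In (ii), variables tend to be correlated with variables of similar priority. In (iii), the tendency is the opposite. With two classes there is only one minor, so **at least one kind of priority is always free**. For the two-class block structure of Sethuraman et al., the theorem gives
$$\Phi_{\rm block}=\max\Big\{\sqrt{k_{HH}}+\sqrt{k_{LL}},\ \sqrt{k_{HH}+2k_{HL}+k_{LL}}\Big\}.$$

| Budgets | Price of row priority | Price of block priority |
|---|---|---|
| The same density in every block | $1$ | $1$ |
| $m$ uncorrelated classes with equal budgets | $1$ | $\sqrt m$ |
| Two classes, with almost all entries in the cross blocks | tends to $\sqrt2$ | $1$ |

## 5 Sparse Sensing Matrices with Efficient Decoding

Theorem 1 uses dense blocks and supplies no efficient decoder. We now take $A$ random and ask it to succeed for each fixed $\Sigma$, as in Dasarathy et al. (2015). The same program governs this problem, without the factor $\sqrt2$.

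**Theorem 4.** *Let $p\ge2$, $\varepsilon\in(0,1)$ and $\Phi=\Phi(\mathcal P)$.*

*(i) For a constant $C=C(m,\varepsilon)$, there is a random matrix $A$ with at most*
$$(1+\varepsilon)\Phi+C\big(\sqrt p+\Delta\log^2p\big)$$
*rows and at most $C\log p$ nonzero entries per column, and a decoder using at most $p^C$ exact arithmetic operations, with the following guarantee. For every $\mathcal D\in\mathcal P$ and every fixed $\Sigma$ that is sparse on $\mathcal D$, the decoder computes $\Sigma_{\mathcal D}$ from $(\mathcal D,A,A\Sigma A^T)$ with probability at least $1-\varepsilon$.*

*(ii) If the budgets are attainable and $\varepsilon<1/|\mathcal P|$, then any random $d\times p$ matrix and any measurable decoder with this guarantee satisfy $d\ge\Phi-m/2$.*

The additive term in (i) is negligible when $\Phi\gg\sqrt p+\Delta\log^2p$. The construction hashes the variables into buckets and gives each bucket a scaled-down copy of the optimal staircase. A short second stage recovers the entries left over.

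Certifying a guess with random checks follows the idea of verification decoding (Luby and Mitzenmacher, 2005). Hashing rounds of decreasing size are standard in sparse recovery (Gilbert et al., 2012).

## 6 Graph Structure Recovery

Suppose $x=W^Tx+z$, where $W$ is the weighted adjacency matrix of an acyclic graph and $z$ has i.i.d. Gaussian entries. Let $H=C_1\cup\dots\cup C_l$ contain all parents of its members, and let $L$ be its complement.

Then $x_H$ follows a model of the same kind with matrix $W_{HH}$. In a linear Gaussian acyclic model with equal noise variances, the distribution determines the graph and its weights (Peters and Bühlmann, 2014). Hence, among such models that are sparse on the $l$-th block region, a block-priority matrix determines $W_{HH}$. The graph may be arbitrarily dense elsewhere.

Among models that are sparse on the $l$-th row region, a row-priority matrix determines $W_{HH}$ and also
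$$\Sigma_{HH}^{-1}\Sigma_{HL}=W_{HL}(I-W_{LL})^{-1}.$$
This identity holds because $x_L=(I-W_{LL}^T)^{-1}(W_{HL}^Tx_H+z_L)$ and $z_L$ is independent of $x_H$. Its right side is the effect on $x_L$ of a joint intervention on $x_H$.

These are sufficient conditions for causal recovery. Our lower bounds concern covariance recovery only.

## 7 Conclusion

For exact compressed covariances and rows that are not too dense, the cost of preferential recovery is determined by a small explicit program. It depends on how the nonzero entries are divided among the blocks, and on whether priority is given to rows or to principal submatrices.

We have not bounded the sensitivity of these designs to noise or sampling error. The exponent in the decoder's running time also grows as $\varepsilon$ decreases. It remains open whether a numerically stable decoder with a fixed polynomial running time can attain (4).

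## References

Albanese, A., Blömer, J., Edmonds, J., Luby, M., and Sudan, M. (1996). Priority encoding transmission. *IEEE Trans. Inform. Theory*, 42(6).

Birch, B. J. (1962). Forms in many variables. *Proc. Roy. Soc. London A*, 265.

Brakensiek, J., Dhar, M., Gao, J., Gopi, S., and Larson, M. (2024). Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778.

Dasarathy, G., Shah, P., Bhaskar, B. N., and Nowak, R. D. (2015). Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inform. Theory*, 61(3).

Gilbert, A. C., Li, Y., Porat, E., and Strauss, M. J. (2012). Approximate sparse recovery: optimizing time and measurements. *SIAM J. Comput.*, 41(2).

Jackson, B. and Tanigawa, S. (2025). Symmetric tensor matroids, dual rigidity matroids, and the maximality conjecture. arXiv:2503.14780.

Luby, M. and Mitzenmacher, M. (2005). Verification-based decoding for packet-based low-density parity-check codes. *IEEE Trans. Inform. Theory*, 51(1).

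Masnick, B. and Wolf, J. (1967). On linear unequal error protection codes. *IEEE Trans. Inform. Theory*, 13(4).

Pedarsani, R., Lee, K., and Ramchandran, K. (2015). Sparse covariance estimation based on sparse-graph codes. *Allerton Conference on Communication, Control, and Computing*.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101(1).

Sethuraman, M. G., Zhang, H., and Fekri, F. (2022). A density evolution framework for preferential recovery of covariance and causal graphs from compressed measurements. arXiv:2203.09636.

Zhang, H., Abdi, A., and Fekri, F. (2022). A general compressive sensing construct using density evolution. arXiv:2204.04963.

## A Necessity of the Counting Criterion

For a symmetric set $F$ of positions, let $\dim F$ be the number of $(u,v)\in F$ with $u\le v$. Let $F_{\mathcal R}$ be the part of $F$ with types in $\mathcal R$.

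**Lemma 1.** *Let $A\in\mathbb R^{d\times p}$ have profile $a$. Let $\mathcal D$ be lower and $\mathcal U$ upper, and suppose $\dim F_{\mathcal U\cap\mathcal D}>\operatorname{cap}_a(\mathcal U\cap\mathcal D)$. Then there is a symmetric $X$ with $AXA^T=0$ such that $X_{\mathcal D}$ is nonzero and supported on $F$. Moreover, $X-X_{\mathcal D}$ has at most $d^2$ nonzero entries.*

*Proof.* Replace $A$ by the adapted basis of Section 2.2. Comparing dimensions gives a symmetric $X_0\ne0$, supported on $F_{\mathcal U\cap\mathcal D}$, such that $Y=AX_0A^T$ vanishes on $\mathcal U\cap\mathcal D$. By (2), $Y$ also vanishes outside $\mathcal U$. Thus $Y$ is supported on the upper region $\mathcal D^c$.

The level-$i$ rows of $A$ stay independent when restricted to $C_i$, since a combination vanishing on $C_i$ lies in $V_{i-1}$. For each $i$, choose $a_i$ columns in $C_i$ on which these rows form an invertible matrix. Together, the chosen columns form an invertible block lower triangular matrix.

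Pad its inverse with zero rows to obtain $E$ with $AE=I$. The level-$i$ columns of $E$ are supported on $C_i\cup\dots\cup C_m$. Therefore $EYE^T$ is supported on $\mathcal D^c$, and it has at most $d^2$ nonzero entries. Take $X=X_0-EYE^T$. ∎

**Proof of Theorem 1(i).** Let $F=S\cup S'$. Since $S$ and $S'$ share exactly the diagonal, $\dim F_{\mathcal R}=k(\mathcal R)$ for every region $\mathcal R$.

If (3) fails, take $X$ from Lemma 1, and let $X'$ be the part of $X_{\mathcal D}$ on $S'\setminus S$. For large $\lambda$, the matrices
$$\Sigma=\lambda I+X-X',\qquad \Sigma'=\lambda I-X'$$
are positive definite. On $\mathcal D$ they are supported on $S$ and $S'$ respectively, so both are sparse on $\mathcal D$. Their difference is $X$. Hence $A$ does not protect $\mathcal D$. ∎

## B Sufficiency of the Counting Criterion

**Lemma 2.** *Let $F$ be a symmetric set of positions with types in a lower region $\mathcal D$, and with at most $b\ge1$ positions per row. Let $a$ be a vector of positive integers with sum $d$ and least entry $a_{\min}$. Suppose that $a_{\min}^2\ge64m^2bd$ and*
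$$\dim F_{\mathcal U}\le\operatorname{cap}_a(\mathcal U\cap\mathcal D)\qquad\text{for every upper region }\mathcal U.$$
*Then, for almost every staircase matrix $A$ of shape $a$, the map $X\mapsto(AXA^T)_{\mathcal D}$ is injective on the symmetric matrices supported on $F$.*

*Proof.* **Part 1: reduction to a finite field.** The matrix of this map has entries that are integer polynomials in the free entries of $A$. It suffices to find one prime $q$ and one staircase matrix over $\mathbb F_q$ for which the map is injective. A minor of order $\dim F$ is then a nonzero integer polynomial, and so is nonzero almost everywhere over $\mathbb R$.

Let $q$ be an odd prime, and let $A$ be a uniformly random staircase matrix over $\mathbb F_q$. We show that the expected size of the kernel is $O(1)$. Throughout this proof, implied constants may depend on everything except $q$. A nontrivial kernel has at least $q$ elements, so taking $q$ large will finish the proof.

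**Part 2: a character sum.** Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and put $D=\operatorname{cap}_a(\mathcal D)$. Let $X$ range over symmetric matrices supported on $F$, and $Y$ over symmetric $d\times d$ matrices supported on $\mathcal D$. As $q$ is odd, the trace pairing is nondegenerate on the latter space. Hence
$$\mathbb E\,|\ker|=q^{-D}\sum_{X,Y}\mathbb E_A\,\chi\big(\operatorname{tr}(AXA^TY)\big). \tag{7}$$

For a quadratic form of rank $R$, the average of $\chi$ has modulus $q^{-R/2}$. This follows by diagonalizing the form and using the modulus of a quadratic Gauss sum.

The form in (7) has matrix entries $X_{uv}Y_{\alpha\beta}$, indexed by pairs of free positions $(\alpha,u),(\beta,v)$ of $A$. Define
$$r_{ij}=\operatorname{rank}X_{\le i,\le j},\qquad \rho_{ij}=\operatorname{rank}Y_{\ge i,\ge j},\qquad M=\max_{i,j}r_{ij}\rho_{ij},$$
where the subscripts select rows and columns by class or by level.

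Every position of $A$ with level at least $i$ and class at most $i$ is free. The matrix of the form therefore contains $X_{\le i,\le j}\otimes Y_{\ge i,\ge j}$ as a submatrix. So the term of $(X,Y)$ in (7) has modulus at most $q^{-M/2}$.

There are $O(1)$ possible pairs of rank arrays $(r_{ij}),(\rho_{ij})$. Fix one that occurs. It remains to show that it arises from $O(q^{D+M/2})$ pairs $(X,Y)$.

**Part 3: counting pairs with given ranks.** Put
$$\mathcal U=\{(i,j):r_{ij}>8md\},\qquad \mathcal L=\mathcal D\setminus\mathcal U.$$
The array $(r_{ij})$ is symmetric and nondecreasing in each index. Thus $\mathcal U$ is an upper region and $\mathcal L$ is a lower region. Let $r=\max_{\mathcal L}r_{ij}$ and $\rho=\max_{\mathcal U}\rho_{ij}$, with an empty maximum equal to zero.

A matrix of rank $h$ is determined by $h$ of its rows and $h$ of its columns, together with their indices. Also, $\mathcal L$ is a union of at most $m$ rectangles $[1,i]\times[1,j]$, and $\mathcal U$ is a union of at most $m$ rectangles $[i,m]\times[j,m]$. Rows and columns have at most $b$ free entries in $X$ and at most $d$ in $Y$. These facts and the hypothesis give the following counts.

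| Part | Number of possibilities |
|---|---|
| $X_{\mathcal U}$ | at most $q^{\operatorname{cap}_a(\mathcal U\cap\mathcal D)}$ |
| $Y_{\mathcal L}$ | at most $q^{\operatorname{cap}_a(\mathcal L)}$ |
| $X_{\mathcal L}$ | $O(q^{2mbr})$ |
| $Y_{\mathcal U}$ | $O(q^{2md\rho})$ |

The four parts determine $(X,Y)$, so the number of pairs is
$$O\big(q^{D+2mbr+2md\rho}\big). \tag{8}$$
The definition of $\mathcal U$ gives $2md\rho\le M/4$. If $r=0$, we are done. Otherwise choose $(i,j)\in\mathcal L$ with $r_{ij}=r$, and put $\tau=8mb$.

*Case $\rho_{ij}\ge\tau$.* Then $2mbr\le M/4$, and (8) is $O(q^{D+M/2})$.

*Case $\rho_{ij}<\tau$.* The block of $Y$ of type $(i,j)$ has rank less than $\tau$, which improves the count of $Y_{\mathcal L}$. Note that $a_{\min}\ge64m^2b\ge4\tau$, because $d\ge a_{\min}$.

- If $i\ne j$, the block has $O(q^{\tau(a_i+a_j)})$ possibilities in place of $q^{a_ia_j}$.
- If $i=j$, the block is symmetric and is determined by a row basis. It has $O(q^{\tau a_i})$ possibilities in place of $q^{a_i(a_i+1)/2}$.

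Either way, the exponent in (8) falls by at least
$$a_{\min}^2/4\ge16m^2bd\ge2mbr,$$
where the last step uses $r\le8md$. The number of pairs is then $O(q^{D+M/4})$. ∎

**Proof of Theorem 1(ii).** Let $\Sigma,\Sigma'$ be sparse on $\mathcal D$, and let $F$ be the union of the supports of $\Sigma_{\mathcal D}$ and $\Sigma'_{\mathcal D}$. Then $F$ has at most $2\Delta$ positions per row. Both supports contain every diagonal position with type in $\mathcal D$, so $\dim F_{\mathcal U}\le k(\mathcal U\cap\mathcal D)$.

There are finitely many such sets $F$. By Lemma 2 with $b=2\Delta$, almost every $A$ gives an injective map for all of them. For such an $A$, suppose $A\Sigma A^T=A\Sigma'A^T$. By (2), the matrix $(\Sigma-\Sigma')_{\mathcal D}$ lies in the kernel of the map, so it is zero. ∎

## C Relaxation to the Design Program

**Proof of Theorem 2.** For every region $\mathcal R$,
$$\tfrac12a^{\otimes}(\mathcal R)\le\operatorname{cap}_a(\mathcal R)\le\tfrac12\big(a+\tfrac12\mathbf 1\big)^{\otimes}(\mathcal R). \tag{9}$$

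Suppose a matrix with $d$ rows and profile $a$ protects every region of $\mathcal P$. By Theorem 1(i) and (9), the vector $(a+\frac12\mathbf 1)/\sqrt2$ is feasible in (4). Since $\sum_i a_i\le d$, we get $d_0\le d+m/2$.

For the upper bound, let $a^*$ minimize (4). Put $g=16m\sqrt{\Delta d_0}$ and $a_i=\lceil\max(\sqrt2a_i^*,g)\rceil$. By (9), $a$ satisfies (3) for every $\mathcal D\in\mathcal P$. Its sum satisfies
$$d\le d_0+m(g+1)\le d_0+17m^2\sqrt{\Delta d_0}\le2d_0.$$
Hence $a_i^2\ge g^2\ge128m^2\Delta d$. Theorem 1(ii) now applies to each of the finitely many regions in $\mathcal P$, so almost every staircase matrix of shape $a$ protects them all.

If $\sqrt2a_i^*\ge g$ for all $i$, only the rounding contributes, and $d\le d_0+m$. ∎

## D Evaluation of Row and Block Priority

**Derivation of (5) and (6).** Both schemes are chains $\mathcal D_1\subset\dots\subset\mathcal D_m$. Put $\mathcal D_0=\emptyset$. Every constraint in (4) is a sum of the corresponding inequalities on the sets $\mathcal U\cap(\mathcal D_l\setminus\mathcal D_{l-1})$. Each of those inequalities is itself a constraint in (4), because $\mathcal U\setminus\mathcal D_{l-1}$ is upper.

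For block priority, the nonempty sets of this form are $\{(l,j),(j,l):i\le l\le j\}$ with $i\le j$. For row priority, they are $\{(i,l),(l,i):l\ge j\}$ with $i\le j$. These give (5) and (6).

**Proof of Theorem 3(i).** The choice $\mathcal U=\mathcal D=[m]^2$ gives both lower bounds.

For row priority, put $c=\sqrt{(s+k_{mm})/2}$ and take
$$a_m=c,\qquad a_i=\frac1c\Big(\frac{k_{ii}}2+\sum_{l>i}k_{il}\Big)\quad(i<m).$$
For $i<m$, the terms containing $a_ia_m$ already satisfy (6). For $i=m$, we have $c^2\ge k_{mm}$. The objective is
$$c+\frac{s-k_{mm}}{2c}=\frac sc\le\sqrt{2s}.$$

For block priority, take $a_j^2=k_{jj}+2\sum_{l<j}k_{lj}$. This satisfies (5). Since $\sum_ja_j^2=s$, Cauchy–Schwarz gives $\sum_ja_j\le\sqrt{ms}$.

For sharpness, take classes of equal size $n$ and $k_{ii}=n$. If all other budgets are zero, then (5) forces $a_i\ge\sqrt n$, so $\Phi_{\rm block}=\sqrt{ms}$. Now set $k_{1m}=k_{m1}=(\Delta-1)n$ instead, with $1\ll\Delta\ll n$. Then (6) forces $a_1a_m\ge k_{1m}$, so
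$$\Phi_{\rm row}\ge2\sqrt{k_{1m}}=(1-o(1))\sqrt{2s}.$$
Both sets of budgets are attainable, the second by two edge-disjoint regular bipartite graphs.

**Proof of Theorem 3(ii).** Constraint (5) forces $a_i\ge\sqrt{k_{ii}}$. The choice $a_i=\sqrt{k_{ii}}$ is feasible, because the principal minors give $k_{ij}\le a_ia_j$. This proves the formula for $\Phi_{\rm block}$.

Write $k[I,J]=k(I\times J)$, and write $I<I'$ if every element of $I$ is smaller than every element of $I'$. Summing minors gives
$$k[I,J]\,k[I',J']\ge k[I,J']\,k[I',J]\qquad\text{when }I<I'\text{ and }J<J'. \tag{10}$$

Define $a\ge0$ by requiring $\sum_{l\in J}a_l=\sqrt{k[J,J]}$ for every final interval $J=\{j,\dots,m\}$. Then $\sum_la_l=\sqrt s$, and the first family in (6) holds with equality.

To check the second family, fix $i<j$ and put
$$P=\{i+1,\dots,m\},\qquad J=\{j,\dots,m\},\qquad \xi=\frac{k[i,P]}{k[P,P]}.$$
We claim that
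$$k[i,J]\le\xi\,k[P,J],\qquad k[P,J]^2\le k[P,P]\,k[J,J],\qquad \xi\sqrt{k[P,P]}\le a_i. \tag{11}$$

- The first inequality is a rearrangement of (10) with row sets $\{i\},P$ and column sets $P\setminus J,J$.
- The second is a rearrangement of (10) with row and column sets $P\setminus J,J$.
- For the third, (10) with row and column sets $\{i\},P$ gives $k_{ii}\ge\xi^2k[P,P]$. Hence $k[P\cup\{i\},P\cup\{i\}]\ge(1+\xi)^2k[P,P]$, and we take square roots.

Together, these give $k[i,J]\le a_i\sqrt{k[J,J]}=a_i\sum_{l\ge j}a_l$, as required.

**Proof of Theorem 3(iii).** Define $a$ by the same rule, using initial intervals. Then $\sum_la_l=\sqrt s$, and (5) holds with equality for $i=1$.

Fix $2\le i\le j$, and put $P=\{1,\dots,j-1\}$ and $J=\{1,\dots,i-1\}$. Reversing the order of the classes preserves the signs of the $2\times2$ minors. So the derivation of (11) applies with $j$ in place of $i$ and with every inequality reversed. It gives
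$$k[j,J]\ge a_j\sum_{l<i}a_l.$$
Subtracting twice this inequality from the equality for $i=1$ gives (5). ∎

## E Construction and Analysis of the Sparse Design

### E.1 Decoding One Pair of Buckets

A *Gaussian staircase* has independent standard normal free entries. Let $V,V'$ be sets of variables, not necessarily disjoint, and let $Z$ be a fixed $V\times V'$ matrix. Take four independent Gaussian staircases:

- $G$ on $V$ and $G'$ on $V'$, both of shape $t$;
- $Q$ on $V$ and $Q'$ on $V'$, both of shape $(1,\dots,1)$.

The *local decoder* receives $(GZG'^T)_{\mathcal D}$ and $(QZQ'^T)_{\mathcal D}$. It tries every support of size at most $(\sum_it_i)^2$ with types in $\mathcal D$. If $X\mapsto(GXG'^T)_{\mathcal D}$ is injective on that support, it solves for $X$ from the first input. It accepts a solution if it also reproduces the second input.

**Lemma 3.** *Almost surely, no matrix other than $Z_{\mathcal D}$ is accepted. The matrix $Z_{\mathcal D}$ is accepted almost surely if its nonzero entries lie in distinct rows and distinct columns, and their numbers $N_{ij}$ by type satisfy*
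$$N(\mathcal V\cap\mathcal D)\le t^{\otimes}(\mathcal V\cap\mathcal D) \tag{12}$$
*for every upward closed set $\mathcal V\subseteq[m]^2$, symmetric or not.*

*Proof.* The finitely many candidates are independent of $Q,Q'$. Suppose a candidate $X$ differs from $Z$ at a position of type $(i,j)\in\mathcal D$. Then entry $(i,j)$ of $Q(X-Z)Q'^T$ is a nonzero bilinear form in independent Gaussian vectors. It is almost surely nonzero, so $X$ is rejected.

For the second assertion, we assign to each nonzero entry of $Z_{\mathcal D}$ a distinct pair $(\alpha,\beta)$ of rows of $G$ and $G'$. An entry of type $(i,j)$ may use a pair with levels $(i',j')\in\mathcal D$ such that $i'\ge i$ and $j'\ge j$. Given any set of entries, let $\mathcal V$ be the upward closure of their types. Exactly $t^{\otimes}(\mathcal V\cap\mathcal D)$ pairs are available to that set. So (12) and Hall's marriage theorem provide an assignment.

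If entry $(u,v)$ receives $(\alpha,\beta)$, set column $u$ of $G$ to $e_\alpha$ and column $v$ of $G'$ to $e_\beta$. These choices respect the staircase form. They do not conflict, because the entries lie in distinct rows and columns. For this choice the map is injective on the support of $Z_{\mathcal D}$.

A minor of full column size is therefore a nonzero polynomial, and the map is almost surely injective on that support. As in (2), both inputs depend only on $Z_{\mathcal D}$, so it is found and accepted. ∎

### E.2 Proof of Theorem 4(i)

Let $a$ minimize (4), and fix $\mathcal D\in\mathcal P$ and $\Sigma$. The matrix constructed below depends on neither of them. Note that $k(\mathcal D)\le\Phi^2$.

The constraints of (4) extend to all upward closed sets $\mathcal V$. Indeed, the function $\phi(\mathcal V)=a^{\otimes}(\mathcal V\cap\mathcal D)-k(\mathcal V\cap\mathcal D)$ is additive and invariant under transposition, so
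$$2\phi(\mathcal V)=\phi(\mathcal V\cup\mathcal V^T)+\phi(\mathcal V\cap\mathcal V^T)\ge0. \tag{13}$$

Put $\eta=\varepsilon/(8m)$. Let $T\ge16m/\varepsilon$ be a large constant, to be fixed at the end.

**Stage 1.** Omit this stage if $\Phi\le T^4\Delta$. Otherwise put
$$B=\lceil\Phi/T\rceil,\qquad t_i=\lceil a_i/B+\eta T\rceil.$$
Then $T^3\Delta\le B\le2\Phi/T$ and $k(\mathcal D)\le T^2B^2$.

Hash the variables independently and uniformly into $B$ buckets. Give each bucket its own Gaussian staircases of shapes $t$ and $(1,\dots,1)$. The number of sensors is at most
$$\Phi+B(m\eta T+2m)\le(1+\varepsilon/2)\Phi.$$
Run the local decoder on the submatrix of $\Sigma$ given by each ordered pair of distinct buckets. Its inputs are entries of $A\Sigma A^T$.

Fix a nonzero off-diagonal entry $(u,v)$ of $\Sigma_{\mathcal D}$. With probability $1-1/B$, the variables $u,v$ lie in different buckets $V,V'$. Condition on the labels of these two buckets.

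The probability that $V\times V'$ contains another nonzero entry of $\Sigma_{\mathcal D}$ in row $u$ or column $v$ is at most $2\Delta/B$. Among off-diagonal entries that avoid $u$ and $v$, at most $\Delta k(\mathcal D)$ pairs share a row or a column. Each such pair falls in $V\times V'$ with probability $B^{-3}$. Thus the nonzero entries in $V\times V'$ lie in distinct rows and columns, except with probability at most $2/T^3+1/T$.

For $(i,j)\in\mathcal D$, let $N'_{ij}$ count the nonzero entries of type $(i,j)$ in $V\times V'$ that avoid $u$ and $v$. Indicators of entries on disjoint variables are independent. Two entries that use a common variable in opposite roles cannot both fall in $V\times V'$. Therefore
$$\mathbb EN'_{ij}\le\frac{k_{ij}}{B^2},\qquad \operatorname{Var}N'_{ij}\le\frac{k_{ij}}{B^2}+\frac{2\Delta k_{ij}}{B^3}\le2T^2.$$
By Chebyshev's inequality,
$$N'_{ij}+1\le k_{ij}/B^2+\eta^2T^2\qquad\text{for all }(i,j)\in\mathcal D,$$
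except with probability at most $2m^2T^2/(\eta^2T^2-1)^2$.

We also have $t_it_j\ge a_ia_j/B^2+\eta^2T^2$. Outside the exceptional events, (13) therefore gives (12), and Lemma 3 recovers $(u,v)$. So each off-diagonal entry is missed with probability at most some $\delta=O_{m,\varepsilon}(1/T)$.

By Markov's inequality, with probability at least $1-\varepsilon/2$, the number of nonzero entries of $\Sigma_{\mathcal D}$ still unknown is at most
$$N_0=\min\big\{p^2,\ 2\delta\Phi^2/\varepsilon+p+T^8\Delta^2\big\}.$$
The term $p$ covers the diagonal. The last term covers the case in which Stage 1 is omitted.

**Stage 2.** Put $K=70/\varepsilon$ and $R=\lfloor\log_4N_0\rfloor+1$. In round $r=1,\dots,R$, take two new independent hashings of the variables into
$$B_r=\big\lceil K\big(r2^{-r}\sqrt{N_0}+\Delta R\big)\big\rceil$$
buckets. For each hashing, bucket and class, add two independent Gaussian sensors supported on the variables of that class in that bucket.

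Use the first hashing for rows and the second for columns. For each type in $\mathcal D$ and each pair of buckets, subtract the contribution of the entries already found. Apply Lemma 3 with one class and $t=1$, conditionally on the hashings and on the earlier rounds. Almost surely, this makes no error and recovers every remaining entry that is alone in its pair of buckets.

Suppose at most $N_04^{1-r}$ entries remain before round $r$. Each fails to be alone with probability at most
$$\frac{N_04^{1-r}}{B_r^2}+\frac{2\Delta}{B_r}\le\frac4{K^2r^2}+\frac2{KR}.$$
By Markov's inequality, more than $N_04^{-r}$ entries survive the round with probability at most four times this bound. The sum of these probabilities over $r$ is at most $27/K^2+8/K\le\varepsilon/2$. Since $N_04^{-R}<1$, the two stages together recover $\Sigma_{\mathcal D}$ with probability at least $1-\varepsilon$.

**Cost.** Stage 2 uses
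$$4m\sum_rB_r\le8mK\sqrt{N_0}+4m(K\Delta R^2+R)$$
sensors, where $R=O(\log p)$ and $\sqrt{N_0}\le\sqrt{2\delta/\varepsilon}\,\Phi+\sqrt p+T^4\Delta$. The constant $K$ does not depend on $T$. We can therefore fix $T=T(m,\varepsilon)$ so that $8mK\sqrt{2\delta/\varepsilon}\le\varepsilon/2$. This gives the stated number of rows.

Finally, $\sum_it_i=O_{m,\varepsilon}(1)$. Each column has at most $\sum_it_i+m+4R$ nonzero entries. The local decoder is called polynomially many times, and each call solves $p^{O_{m,\varepsilon}(1)}$ linear systems of bounded size. ∎

### E.3 Proof of Theorem 4(ii)

Suppose $d<\Phi-m/2$. For every realization of $A$, with profile $a$, the vector $a+\frac12\mathbf1$ is infeasible in (4). By (9), some $\mathcal D\in\mathcal P$ and some upper $\mathcal U$ satisfy
$$\dim S_{\mathcal U\cap\mathcal D}\ge\tfrac12k(\mathcal U\cap\mathcal D)>\operatorname{cap}_a(\mathcal U\cap\mathcal D).$$
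Fix a region $\mathcal D$ for which this happens with probability at least $1/|\mathcal P|$.

Let $\mathcal Z$ be the space of symmetric matrices $Z$ such that $Z_{\mathcal D}$ is supported on $S$. Independently of $A$, draw $\Sigma=I+Z$ with $Z$ uniform in the Frobenius ball of radius $1/2$ in $\mathcal Z$. Every such $\Sigma$ is positive definite and sparse on $\mathcal D$.

On the event above, Lemma 1 gives $X\in\mathcal Z$ with $AXA^T=0$ and $X_{\mathcal D}\ne0$. Fix $A$ and the decoder's own randomness. Along a line parallel to $X$, the decoder's input is constant while $\Sigma_{\mathcal D}$ takes distinct values. So the decoder is correct at no more than one point of each such line. By Fubini's theorem, it fails for almost every $Z$.

The failure probability averaged over $\Sigma$ is therefore at least $1/|\mathcal P|>\varepsilon$. This contradicts the guarantee for some fixed $\Sigma$. ∎
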